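# A Nuisance-Free Likelihood for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior on a treatment effect cannot be updated by Bayes' rule alone, because the effect does not determine the distribution of the data. Generalized Bayes substitutes a loss for the missing likelihood. We show that the likelihood itself can be supplied. We construct an explicit randomized summary of doubly robust pseudo-outcomes whose distribution depends only on the conditional average treatment effect (CATE). The total variation error is exponentially small in the inverse leverage, plus a product of nuisance errors that vanishes in randomized trials. The resulting posterior is therefore calibrated in finite samples for every prior on the CATE and every prior on the nuisances, however the two are related. Given a tight variance bound, the summary is asymptotically efficient for balanced designs with $p$ features whenever $p\log n=o(n)$. This threshold is sharp in stratified trials: beyond it, every nuisance-free likelihood loses a constant factor in risk. A likelihood with exactly zero error loses a constant factor even when $p=1$.

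## 1 Introduction

Prior knowledge in causal studies usually concerns the effect: it is small, or absent in some subgroups, or monotone in a risk score. A conventional Bayesian analysis also requires beliefs about propensity scores, baseline outcomes and noise distributions, and its conclusions can depend on all of them.

Javurek, Frauen, Wang and Feuerriegel [1] trace this difficulty to one fact: there is no likelihood of the data given the causal estimand. They put the prior on the estimand and update it with a Neyman-orthogonal loss. The resulting generalized posterior need not be a conditional distribution in any joint model. Its justification is a Bernstein–von Mises theorem in fixed dimension. For function-valued estimands, they treat fixed projections and take the Gaussian approximation as a hypothesis.

We ask whether the underlying obstacle can be removed. *Is there a summary of the data that has a likelihood in the causal effect alone, and that keeps essentially all the information about it?* We construct such a summary, with the following properties.

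• **Validity for every prior.** The distribution of the summary is a known function of the CATE, up to an explicit error. The guarantee covers point masses, shape constraints, trees and hierarchical priors, and credible sets of any shape. The noise distribution is unknown and may change from unit to unit.

• **Efficiency.** The summary attains the semiparametric variance bound simultaneously in all $p$ feature directions, for $p$ up to $o(n/\log n)$. For every prior, it retains the information of the efficient Gaussian regression experiment, up to a factor $1-o(1)$ and the approximation error of the features.

• **A sharp threshold.** In trials with $p$ equal strata of growing size, an efficient nuisance-free likelihood exists if and only if $p\log p=o(n)$.

Our **contributions** are: **(1)** a multiplier scheme whose output has almost the same law on a noisy sequence as on its sequence of means (Theorem 1); **(2)** a valid and efficient likelihood for causal effects (Theorem 2 and Corollary 3); and **(3)** a lower bound over all randomized summaries that identifies the threshold (Theorem 4).

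## 2 Related Work

**Generalized Bayes:** Loss-based updating was formalized in [2]. The learning rate can be tuned so that selected credible sets have approximately correct coverage [3, 4]. Such tuning does not turn the loss into a likelihood. The requirement that posteriors be calibrated under every prior goes back to Monahan and Boos [5].

**Bayesian causal inference:** Bernstein–von Mises theorems for average effects have been obtained with propensity-dependent priors [6] and posterior corrections [7, 8]. Rosa [9] gives nonasymptotic bounds for smooth functionals. These results approximate the posterior of a low-dimensional target by a normal law. Our posteriors concern the whole effect function and need not be approximately normal.

**Eliminating nuisances:** Basu [10] reviews the classical theory. Randomly rounding a bounded observation to two points gives exact inference on its mean [11], and we use this device for a pilot estimate. Finite-sample intervals of asymptotically efficient length are known for a scalar mean [12, 13], but they do not provide a likelihood.

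**Transforming experiments:** Le Cam equivalence reduces smooth regression problems with a specified noise family to Gaussian ones [14]. Rejection kernels and signed kernels transform specified distributions one observation at a time [15, 16]; inverting exponential noise by a first-order differential operator appears in [16]. From martingale central limit theory [17] we borrow Lindeberg replacement and the completion of a random variance to a fixed one. Our lower bound uses Chebyshev extrapolation, as in the moment-matching arguments of [18].

**Research gap:** We know of no earlier construction that removes unknown, heterogeneous noise from a likelihood with exponentially small error and no first-order loss of efficiency.

## 3 Problem Setup

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the Loewner order, and $\mathrm{TV}$ for half the $L^1$ distance. The density of $N(0,s)$ is $\phi_s$. Mutual information is denoted by $\mathcal I$.

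**Setting:** We observe $(X_i,A_i,Y_i)$, $i\le n$, under consistency, positivity and unconfoundedness. Let $e$ be the propensity score. Let $\mu_a$ and $\sigma_a^2$ be the conditional mean and variance of the outcome in arm $a$. The history after $i$ units is $\mathcal F_i$, and $\mathcal F_0$ may contain a training sample.

**Nuisances:** We use the doubly robust pseudo-outcomes [19]

$$
\hat Y_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+\Big(\frac{A_i}{\hat e(X_i)}-\frac{1-A_i}{1-\hat e(X_i)}\Big)\big(Y_i-\hat\mu_{A_i}(X_i)\big).
$$

The fits used for unit $i$ may be any $\mathcal F_{i-1}$-measurable functions. Let $\tau_i$ be the value of the estimand that $\hat Y_i$ targets.

**Design:** The analyst supplies features $\psi_i\in\mathbb R^p$ that span $\mathbb R^p$, and variance bounds $v_i>0$. We treat these as fixed. Put $J=\sum_i\psi_i\psi_i^\top/v_i$ and standardize:

$$
R_i=\frac{\hat Y_i}{\sqrt{v_i}},\qquad \theta_i=\frac{\tau_i}{\sqrt{v_i}},\qquad u_i=\frac{J^{-1/2}\psi_i}{\sqrt{v_i}}.
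$$

Then $\sum_i u_iu_i^\top=I$. Define the maximal leverage, the coefficient vector, the approximation errors and the biases by

$$
h=\max_i|u_i|^2,\quad \beta=\sum_i\theta_iu_i,\quad r_i=\theta_i-u_i^\top\beta,\quad b_i=\mathbb E[R_i\mid\mathcal F_{i-1}]-\theta_i .
$$

A balanced design has $h\asymp p/n$. We make two assumptions.

**(A1)** For a known $M\ge1$, we have $|R_i|\le M$ for all $i$. The effect is *admissible*, meaning that $|\theta_i|\le M$ and $2r_i^2\le1$ for all $i$.

**(A2)** With probability at least $1-\alpha$, we have $\mathrm{Var}(R_i\mid\mathcal F_{i-1})+2r_i^2\le1$ for all $i$.

Thus the effect need not lie in the span of the features. Its approximation error only counts against the variance bound.

■ **Example 1 (ATE).** For i.i.d. data, let every $\tau_i$ be the average treatment effect, with $\psi_i=1$ and constant $v_i$. Then $h=1/n$ and $r=0$. If $\hat e$ is bounded away from $0$ and $1$, then $|b_i|\lesssim\|\hat e-e\|_2\max_a\|\hat\mu_a-\mu_a\|_2$. So $|b|\to0$ under the usual product-rate condition.

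■ **Example 2 (CATE).** Condition on all covariates, count them as part of the design, and let $\tau_i=\tau(X_i)$ with $\tau=\mu_1-\mu_0$. Then

$$
\sqrt{v_i}\,b_i=\Big[(\hat e-e)\Big(\frac{\hat\mu_1-\mu_1}{\hat e}+\frac{\hat\mu_0-\mu_0}{1-\hat e}\Big)\Big](X_i).
$$

So $|b|\to0$ under the product-rate condition in empirical $L^4$ norms. In a randomized trial, $b=0$ whatever the outcome fits are. With bounded outcomes, overlap and uniformly consistent fits, the variance of $\hat Y_i$ approaches $v^*(X_i)$, where

$$
v^*=\sigma_1^2/e+\sigma_0^2/(1-e).
$$

For $v_i=v^*(X_i)$, the matrix $J$ is the semiparametric information in the linear CATE model [20].

## 4 Why a likelihood for the effect is difficult to obtain

Let $W$ be a possibly randomized function of the data. A Markov kernel $\tau\mapsto L_\tau$ is an **$\epsilon$-nuisance-free likelihood** for $W$ if

$$
\mathrm{TV}\big(\mathrm{Law}_P(W),L_{\tau(P)}\big)\le\epsilon
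$$

for every $P$ in the model. The difficulties already appear in a simple trial.

■ **Example 3 (stratified trial).** There are $p$ strata of $m=n/p$ independent units, with $e=1/2$ and $Y\in[-1/2,1/2]$. Fix $v\in(0,1)$. The outcome laws in each stratum are arbitrary subject to $\mu_0=-\mu_1$ and $v^*\le v$. The pseudo-outcome $\hat Y=2(2A-1)Y$ lies in $[-1,1]$. Its mean is the stratum effect and its variance is $v^*$.

**(1) The Gaussian working likelihood fails beyond $\sqrt n$ parameters.** A squared-loss generalized posterior sees the data through the stratum means. Take $\tau=0$, and let $\hat Y$ follow either a skewed law with variance $v$ or its mirror image. The sum of the cubed standardized stratum means has expectation of order $\pm p/\sqrt m$ and variance $O(p)$. If $p^2/n\to\infty$, the two laws of the stratum means are therefore asymptotically singular, although the effects and variances agree.

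**(2) Rounding is inefficient.** Replace each $\hat Y_i$ by a random sign with mean $\hat Y_i$. The signs have an exact Bernoulli likelihood in $\tau$. Near $\tau=0$, however, their variance is $1$ instead of $v$.

## 5 Method

### 5.1 Multipliers that erase noise

Fix $\delta\in(0,1/10]$, and put $a=1+\delta$ and $c=\delta/a$. Let $\Omega$ have the generalized inverse Gaussian density

$$
g(t)=\frac{a^2}{\sqrt{2\pi t^5}}\exp\Big\{-\frac{(a-ct)^2}{2t}\Big\},\qquad t>0,
$$

and let $\Xi=a-c\Omega$. This pair is chosen so that

$$
\mathbb E\,e^{x\Xi-x^2\Omega/2}=1+x\qquad(x>-c).\tag{1}
$$

Write $\mathsf N(\nu,\Sigma)$ for $N(\nu,\Sigma)$ when $\Sigma\succ0$, and for $N(0,I)$ otherwise. For $z_1,\dots,z_n\in\mathbb R^p$ and independent copies $(\Xi_i,\Omega_i)$, define the probability measure

$$
K(z_1,\dots,z_n)=\mathbb E\;\mathsf N\Big(\sum_i\Xi_iz_i,\ I-\sum_i\Omega_iz_iz_i^\top\Big).\tag{2}
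$$

To see the idea, ignore the event that the covariance is not positive definite. By (1), the moment generating function of (2) near zero is then $e^{|t|^2/2}\prod_i(1+t^\top z_i)$. This is affine in each input, so a random input acts only through its mean. Theorem 1 proves the corresponding statement in total variation.

### 5.2 Algorithm

> **Algorithm 1 (nuisance-free summary).** Input: $y\in[-3M,3M]^n$.
>
> 1. Independently for each $i$, set $B_i=0$ with probability $1-\delta$. Otherwise draw $B_i\in\{-4M,4M\}$ with mean $y_i$.
> 2. Form the pilot $\tilde\beta=\delta^{-1}\sum_iB_iu_i$. Let $\tilde\theta_i$ be $u_i^\top\tilde\beta$ clipped to $[-M,M]$.
> 3. With $\gamma=\sqrt{1-4\delta}$, set $Z_i=\gamma\,\mathbf 1\{B_i=0\}(y_i-\tilde\theta_i)u_i$.
> 4. Draw $T\sim K(Z_1,\dots,Z_n)$ and return $(B,T)$.

Let $Q(y)$ be the law of the output. The **summary** is $W=(B,T)\sim Q(R)$. The **likelihood** is the law of the same algorithm run on noiseless input:

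$$
L_\tau=Q(\theta).
$$

Put $z_i=\gamma\mathbf 1\{B_i=0\}(\theta_i-\tilde\theta_i)u_i$, and let $k(\cdot\mid z)$ be the density of (2). A prior $\pi$ on admissible effects is updated to

$$
q(d\tau\mid W)\ \propto\ \pi(d\tau)\;k(T\mid z)\prod_i\Big(1+\frac{\theta_iB_i}{16M^2}\Big).\tag{3}
$$

Given the design and $W$, this formula involves neither the nuisances nor their estimates.

### 5.3 Theoretical results

Throughout, $E_1,\dots,E_n$ are standard exponential variables, independent of each other and of everything else. Proofs are in Appendix A.

**Theorem 1 (Noise erasure).** *Let $Z_1,\dots,Z_n\in\mathbb R^p$ be adapted to a filtration $(\mathcal G_i)$. Suppose that, for deterministic $z_i$ and $V_i$,*

$$
|Z_i|\le\rho,\quad \mathbb E[Z_i\mid\mathcal G_{i-1}]=z_i,\quad \mathbb E[Z_iZ_i^\top\mid\mathcal G_{i-1}]\preceq V_i,\quad \sum_iV_i\preceq(1-3\delta)I.
$$

*Put $\eta=\exp\{-\delta^3/(7\rho^2)\}$. Then*

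$$
\mathrm{TV}\big(\mathbb E K(Z_1,\dots,Z_n),\,K(z_1,\dots,z_n)\big)\le n(p+6)\eta .
$$

*Moreover, if $T\sim K(z_1,\dots,z_n)$, then the law of $T-\sum_iE_iz_i$ is within $n(p+6)\eta$ of $N(0,I)$ in total variation.*

When all $z_i=0$, the output is standard normal up to an exponentially small error. The conditional variances need not converge.

**Theorem 2 (A valid and efficient likelihood).** *Assume (A1) and (A2). There is a constant $C$, depending only on $M$, such that the following hold with*

$$
\varepsilon=Cn^3\exp\{-\delta^3/(Ch)\}.
$$

*(a) **Validity.***

$$
\mathrm{TV}\big(\mathrm{Law}(W),L_\tau\big)\le\Delta:=\varepsilon+\alpha+\mathbb E\min\{1,\,C\delta^{-1/2}|b|\}.
$$

*(b) **Pivot.** Under $L_\tau$, the law of $T-\sum_iE_iz_i$ is within $\varepsilon$ of $N(0,I)$ in total variation.*

*(c) **Efficiency.** There is an estimator $\hat\beta(W)$ such that, whenever $r=0$,*

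$$
\mathbb E_{L_\tau}(\hat\beta-\beta)(\hat\beta-\beta)^\top\preceq(1+C\delta+\varepsilon)I .
$$

*(d) **Information.** Let $\pi$ be any prior on admissible effects. Let $\mathcal I_G$ be the mutual information between $\tau\sim\pi$ and independent observations from $N(\tau_i,v_i)$, $i\le n$. If $W\mid\tau\sim L_\tau$, then*

$$
\mathcal I(\tau;W)\ge(1-9\delta)\,\mathcal I_G-\tfrac32\,\mathbb E_\pi|r|^2-\varepsilon .
$$

**Corollary 3 (Bayes without nuisance priors).** *Let $\Pi$ be any prior, given the design, on data-generating processes satisfying (A1) and (A2). Let $\pi$ be its marginal on $\tau$, and let $\bar\Delta=\mathbb E_\Pi\Delta$. Then*

$$
\mathbb E\,\mathrm{TV}\big(q(\cdot\mid W),\ \Pi(\tau\in\cdot\mid W)\big)\le2\bar\Delta .
$$

*Every credible set computed from $W$ and (3) has coverage under $\Pi$ within $\bar\Delta$ of its credibility.*

All Bayesians who share $\pi$ thus reach essentially the posterior (3) from $W$, whatever they believe about the nuisances. Parts (a) and (b) also give frequentist inference. For any Borel set $U$ of standard normal probability $0.95$, the set $\{\tau:T-\sum_iE_iz_i\in U\}$ has coverage within $\Delta+\varepsilon$ of $0.95$ at every fixed truth.

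**Implications of the assumptions.** Suppose that $M$ is fixed, $h\log n\to0$, $\alpha\to0$, and $|b|\to0$ in probability. Letting $\delta\to0$ slowly gives $\Delta\to0$. If also $v_i=(1+o(1))v^*(X_i)$ uniformly, then (c) attains the semiparametric bound in every direction. In a randomized trial with $\alpha=0$, the error $\Delta$ can be made smaller than every power of $1/n$.

■ **Example 2 (continued).** Let the covariates have a density bounded below on $[0,1]^d$, and let the $v_i$ be bounded above and below. Let $\pi$ be supported on a Hölder ball of any order $s\in(0,1]$. Use the indicators of $p\asymp n/\log^2n$ equal cubes as features. Then $h=O_P(\log^{-2}n)$ and $\max_i|r_i|=O(p^{-s/d})$, so $|r|^2=o(n^{d/(2s+d)})$. Every such prior with $\mathcal I_G\gtrsim n^{d/(2s+d)}$, the usual order for this class, retains at least a fraction $1-o(1)$ of $\mathcal I_G$. The condition $s>d/2$ is not needed.

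We finally show that the leverage condition cannot be weakened. In Example 3, let $\mathcal R(\epsilon)$ be the infimum of

$$
\sup_\tau\ \mathbb E_{L_\tau}\ \frac mp\sum_{j=1}^p\big(\hat\tau_j(W)-\tau_j\big)^2
$$

over all randomized summaries $W$, all $\epsilon$-nuisance-free likelihoods for them, and all estimators. Here $j$ indexes strata. With access to the raw data, the stratum means have risk at most $v$.

**Theorem 4 (The sharp threshold).** *In Example 3, let $m\to\infty$ and $(\log p)/m\to\kappa\in[0,\infty]$.*

*(a) If $\kappa=0$, then $\limsup\mathcal R(\epsilon_n)\le v$ for a sequence $\epsilon_n$ that vanishes faster than every power of $1/n$.*

*(b) If $\kappa>0$, then for every sequence $\epsilon_n\to0$,*

$$
\liminf\mathcal R(\epsilon_n)\ge\min\Big\{1,\ v\,\frac{3+\cosh(\kappa/2)}4\Big\}>v .
$$

*(c) For every $\kappa$, and even for $p=1$, we have $\mathcal R(0)\to1$.*

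Rounding has risk at most $1$. It is therefore asymptotically optimal once $\kappa\ge2\,\mathrm{arccosh}(4/v-3)$, and also whenever zero error is required.

**Conclusion:** A prior on a causal effect can be updated by Bayes' rule without a model for the nuisances. The update is asymptotically efficient when each parameter is supported by many more than $\log n$ observations. In general this requirement is necessary. Appendix B discusses limitations.

## Appendix A: Proofs

### A.1 The multipliers

We use three standard facts about Brownian motion [21]. First, a Brownian motion started at $a-y$, with $y>0$, meets the line $t\mapsto a-ct$ for the first time at a time with density

$$
f_y(t)=\frac y{\sqrt{2\pi t^3}}\exp\Big\{-\frac{(y-ct)^2}{2t}\Big\}.
$$

Second,

$$
\int_0^\infty e^{-(cx+x^2/2)t}f_y(t)\,dt=e^{-yx}\qquad(x>-c).
$$

Third, a Brownian bridge of duration $s$, whose endpoints lie at vertical distances $y,w>0$ below a line, meets that line with probability $e^{-2yw/s}$.

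Since $c=1-1/a$,

$$
(1-\partial_y)f_y(t)\big|_{y=a}=\Big(1-\frac1a-c+\frac at\Big)f_a(t)=g(t).
$$

Applying $1-\partial_y$ to the Laplace transform gives

$$
\int_0^\infty e^{-(cx+x^2/2)t}g(t)\,dt=(1+x)e^{-ax}.\tag{4}
$$

Taking $x=0$ shows that $g$ is a density, and (4) is then equivalent to (1). Expanding (1) at zero gives $\mathbb E\Xi=1$ and $\mathbb E\Xi^2=\mathbb E\Omega$. Together with $\Xi=a-c\Omega$, this yields

$$
\mathbb E\Xi^2=\mathbb E\Omega=1+\delta,\qquad \mathrm{Var}\,\Xi=\delta,\qquad \mathbb E\Omega^2=a^3/\delta\le2/\delta.\tag{5}
$$

**Lemma 5 (One input acts affinely).** *Let $\Sigma\succeq\delta I$, let $|z|\le\rho$ with $\rho^2\le\delta^3$, and let $f$ be the density of $N(\nu,\Sigma)$. With $\eta$ as in Theorem 1,*

$$
\big\|\mathbb E\,\mathsf N(\nu+\Xi z,\Sigma-\Omega zz^\top)-(f-z^\top\nabla f)\big\|_1\le6\eta .
$$

*Proof.* **Step 1 (One dimension).** Put $s=\delta/\rho^2\ge\delta^{-2}$, so that $cs\ge a$. Split the law at time $s$ of a Brownian motion started at $a-y$ according to whether it has met the line. With $w=a-cs-x$, the strong Markov property gives

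$$
\phi_s(x-a+y)=\int_0^sf_y(t)\,\phi_{s-t}(x-a+ct)\,dt+\phi_s(x-a+y)\big(1-e^{-2yw/s}\big)\mathbf 1\{w>0\}.
$$

Apply $1-\partial_y$ at $y=a$. We may differentiate under the integral, because $\partial_yf_y(t)$ is bounded for $y$ near $a$ and $\phi_{s-t}\le(s-t)^{-1/2}$. We obtain

$$
\phi_s(x)-\phi_s'(x)=\mathbb E\big[\mathbf 1\{\Omega<s\}\,\phi_{s-\Omega}(x-\Xi)\big]+\chi(x),\tag{6}
$$

where

$$
\chi(x)=\phi_s(x)\Big[\Big(1+\frac xs\Big)\big(1-e^{-2aw/s}\big)-\frac{2w}se^{-2aw/s}\Big]\mathbf 1\{w>0\}.
$$

The bracket has absolute value at most $2+|x|/s$. Gaussian tail bounds on $\{x<a-cs\}$, and the identity $ac=\delta$, give

$$
\|\chi\|_1\le2e^{-(cs-a)^2/(2s)}\le2e^{\delta}e^{-c^2s/2}\le3\eta .
$$

Integrating (6) shows that $\mathbb P(\Omega\ge s)=\int\chi\le3\eta$.

**Step 2 (Lifting to $\mathbb R^p$).** We have $\Sigma-szz^\top\succeq0$. Push (6) forward under $x\mapsto xz$ and convolve with $N(\nu,\Sigma-szz^\top)$. This operation does not increase the variation norm of a signed measure. By characteristic functions, it sends $\phi_s-\phi_s'$ to $f-z^\top\nabla f$. For $\Omega<s$, it sends $\phi_{s-\Omega}(\cdot-\Xi)$ to the nondegenerate law $N(\nu+\Xi z,\Sigma-\Omega zz^\top)$. The remainder $\chi$ and the event $\{\Omega\ge s\}$ each contribute at most $3\eta$. ∎

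We next use the following form of [22, Theorem 2.3]. Let $H_i$ be adapted symmetric $p\times p$ matrices, and let $\lambda,\Gamma>0$. Suppose that $\log\mathbb E[e^{\lambda H_i}\mid\text{past}]\preceq\Gamma V_i$ and $\sum_iV_i\preceq wI$. Then

$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_iH_i\Big)\ge t\Big)\le p\,e^{-\lambda t+\Gamma w}.\tag{7}
$$

**Lemma 6 (The covariance stays positive).** *Under the assumptions of Theorem 1, with multipliers independent of $\mathcal G_n$,*

$$
\mathbb P\Big(I-\sum_i\Omega_iZ_iZ_i^\top\not\succeq\delta I\Big)\le p\eta .
$$

*Proof.* Put $\omega=3c^2/8$, so that $0.3\delta^2\le\omega\le0.375\delta^2$. Take $x=-c/2$ in (4), and use $\log(1-c/2)\le-c/2-c^2/8$. This gives

$$
\mathbb Ee^{\omega\Omega}\le e^{\delta c/2-c^2/8}=e^{\omega(1+4\delta/3)}\le1+\omega(1+3\delta/2).
$$

Let $\lambda=\omega/\rho^2$. Since $Z_iZ_i^\top$ has rank at most one and $|Z_i|\le\rho$,

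$$
e^{\lambda\Omega_iZ_iZ_i^\top}\preceq I+\rho^{-2}\big(e^{\omega\Omega_i}-1\big)Z_iZ_i^\top .
$$

As $\log H\preceq H-I$, inequality (7) applies with $\Gamma=\lambda(1+3\delta/2)$, $w=1-3\delta$ and $t=1-\delta$. Its exponent is at most $-\lambda\delta/2\le-\delta^3/(7\rho^2)$. ∎

### A.2 Proof of Theorem 1

If $\rho^2>\delta^3$, the bounds exceed one. So assume $\rho^2\le\delta^3$. Jensen's inequality gives $|z_i|\le\rho$ and $z_iz_i^\top\preceq V_i$. Hence Lemma 6 remains valid when any fixed set of the $Z_i$ is replaced by their means or by zero.

**Step 1 (Replacement).** Let $P_k=\mathbb EK(Z_1,\dots,Z_k,z_{k+1},\dots,z_n)$. Condition on $\mathcal G_{k-1}$ and on all multipliers except the $k$th. This fixes

$$
\nu=\sum_{i<k}\Xi_iZ_i+\sum_{i>k}\Xi_iz_i,\qquad \Sigma=I-\sum_{i<k}\Omega_iZ_iZ_i^\top-\sum_{i>k}\Omega_iz_iz_i^\top .
$$

By Lemma 6, $\Sigma\succeq\delta I$ except with probability $p\eta$. On this event, let $f$ be the density of $N(\nu,\Sigma)$. By Lemma 5, the conditional law corresponding to $P_k$ is within $6\eta$ in $L^1$ of

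$$
\mathbb E[f-Z_k^\top\nabla f]=f-z_k^\top\nabla f,
$$

where the expectation is the conditional one. The conditional law corresponding to $P_{k-1}$ is within $6\eta$ of the same function. Thus $\mathrm{TV}(P_k,P_{k-1})\le(p+6)\eta$. Summing over $k$ proves the first claim.

**Step 2 (Pivot).** Let $T_k\sim K(z_1,\dots,z_k,0,\dots,0)$, so that $T_0\sim N(0,I)$. Condition on the first $k-1$ multipliers. Except with probability $p\eta$, the variable $T_{k-1}$ has a normal density $f$ with covariance at least $\delta I$. The law of $T_k$ is then within $6\eta$ in $L^1$ of $f-z_k^\top\nabla f$. Convolving this function with the law of $-E_kz_k$ gives

$$
\int_0^\infty e^{-x}(f-z_k^\top\nabla f)(t+xz_k)\,dx=-\int_0^\infty\frac d{dx}\big[e^{-x}f(t+xz_k)\big]dx=f(t).
$$

So the laws of $T_k-E_kz_k$ and $T_{k-1}$ are within $(p+3)\eta$ in total variation. Subtract the independent vector $\sum_{i<k}E_iz_i$ from both variables and sum over $k$. ∎

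### A.3 Proofs of Theorem 2 and Corollary 3

Constants depend only on $M$. Note that $p\le n$. Put $\rho=4M\sqrt h$ and define $\eta$ as in Theorem 1. Since $\sum_iu_iu_i^\top=I$, every $x\in\mathbb R^n$ satisfies

$$
\Big|\sum_ix_iu_i\Big|\le|x|,\qquad \Big\|\sum_ix_iu_iu_i^\top\Big\|_F^2\le\sum_{i,j}x_i^2(u_i^\top u_j)^2\le h|x|^2.\tag{8}
$$

**Step 1 (Reduction).** Failure of (A2) at index $i$ is an $\mathcal F_{i-1}$-measurable event. Replace $R_i$ by $\theta_i$ on that event. This changes the law of $W$ by at most $\alpha$ and does not increase $|b|$. We may therefore assume that (A2) holds almost surely.

Put $R'=R-b$. Then $|R_i'|\le3M$ and $\mathbb E[R_i'\mid\mathcal F_{i-1}]=\theta_i$. We first run the algorithm on $R'$.

**Step 2 (Pilot).** Given $\mathcal F_{i-1}$ and $B_1,\dots,B_{i-1}$, the law of $B_i$ depends only on $\theta_i$. Hence $B$ has exactly the same product law as under $L_\tau$. Also, $(B_j)_{j>i}$ is independent of $\mathcal F_i\vee\sigma(B_1,\dots,B_i)$, and the event $\{B_i=0\}$ is decided by an independent coin. It follows that, on $\{B_i=0\}$, additionally conditioning on $B$ does not change the law of $R_i'$ given $\mathcal F_{i-1}$.

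We have

$$
u_j^\top(\tilde\beta-\beta)=\sum_i(u_j^\top u_i)(B_i/\delta-\theta_i),\qquad \sum_i(u_j^\top u_i)^2\le h.
$$

By Hoeffding's inequality, the event

$$
\mathcal E_1=\Big\{\max_j|u_j^\top(\tilde\beta-\beta)|^2\le\delta/2\Big\}
$$

fails with probability at most $2n\exp\{-\delta^3/(64M^2h)\}$. Clipping moves the pilot towards $\theta_i$, so $(\theta_i-\tilde\theta_i)^2\le2r_i^2+\delta$ on $\mathcal E_1$.

**Step 3 (Erasing the noise).** Condition on a value of $B$ in $\mathcal E_1$. The vectors $Z_i$ have conditional means $z_i$ and norms at most $\rho$. By (A2), their conditional second moments are bounded by $V_i=\gamma^2(1+\delta)u_iu_i^\top$, and $\sum_iV_i\preceq(1-3\delta)I$. Theorem 1 gives

$$
\mathrm{TV}\big(\mathbb EQ(R'),L_\tau\big)\le\varepsilon_0:=\mathbb P(\mathcal E_1^c)+n(p+6)\eta .
$$

Its second claim proves (b), with error $\varepsilon_0$.

**Step 4 (Bias).** Part (a) is trivial for large $C$ unless $\rho^2\le\delta^3$, so assume this. Fix the data and compare $Q(R)$ with $Q(R')$. The $\chi^2$ divergence between the two laws of $B_i$ is at most $b_i^2/(7M^2)$. By Pinsker's inequality, the laws of $B$ are within $|b|$ in total variation.

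For common $B$ and common multipliers, let $(\nu,\Sigma)$ and $(\nu',\Sigma')$ be the two pairs of parameters in (2). By (8),

$$
|\nu-\nu'|^2\le\sum_i\Xi_i^2b_i^2,\qquad \|\Sigma-\Sigma'\|_F^2\le36M^2h\sum_i\Omega_i^2b_i^2 .
$$

If $\Sigma'\succeq\delta I$, then

$$
\mathrm{TV}\big(\mathsf N(\nu,\Sigma),\mathsf N(\nu',\Sigma')\big)\le\delta^{-1/2}|\nu-\nu'|+2\delta^{-1}\|\Sigma-\Sigma'\|_F .
$$

Indeed, this is trivial if the last term is at least one. Otherwise $\Sigma\succ0$, and it follows from the Gaussian Kullback–Leibler formula, Pinsker's inequality, and $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

By (5), the right side has expectation over the multipliers at most

$$
C\big(\delta^{-1/2}+\sqrt{h/\delta^3}\big)|b|\le C'\delta^{-1/2}|b|.
$$

In the run on $R'$, Lemma 6 shows that $\Sigma'\succeq\delta I$ fails with overall probability at most $\mathbb P(\mathcal E_1^c)+p\eta$. Averaging over the data and combining with Step 3 proves (a).

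**Step 5 (Efficiency).** From now on, $W\sim L_\tau$. Put $S_i=\mathbf 1\{B_i\ne0\}$ and define

$$
G=\sum_i(1-S_i)u_iu_i^\top,\qquad T^+=T+\gamma\sum_i(1-S_i)\tilde\theta_iu_i,\qquad \zeta=T-\sum_iz_i .
$$

Apply (7) to $S_iu_iu_i^\top$, with $\lambda=(\log2)/h$, $\Gamma=1/h$, $w=\delta$ and $t=2\delta$. It shows that $\mathcal E_2=\{G\succeq(1-2\delta)I\}$ fails with probability at most $pe^{-\delta/(3h)}$.

Let $\hat\beta=(\gamma G)^{-1}T^+$ on $\mathcal E_2$, and $\hat\beta=0$ otherwise. If $r=0$, then $\hat\beta-\beta=(\gamma G)^{-1}\zeta$ on $\mathcal E_2$. From (2) and (5), with $\Sigma=I-\sum_i\Omega_iz_iz_i^\top$,

$$
\mathbb E[\zeta\zeta^\top\mid B]\preceq I+\delta\sum_iz_iz_i^\top+\mathbb P(\Sigma\not\succ0\mid B)\,\Big|\sum_iz_i\Big|^2I .
$$

On $\mathcal E_1$, this is at most $(1+\delta+4M^2np\eta)I$. It is always at most $CnI$, and $|\beta|^2\le M^2n$. Finally, $\gamma^{-2}(1-2\delta)^{-2}(1+\delta)\le1+C\delta$. Adding the contributions of $\mathcal E_1^c$ and $\mathcal E_2^c$ proves (c).

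**Step 6 (Comparison with a Gaussian channel).** Draw $\tau\sim\pi$, and also write $\pi$ for the induced law of $\theta$. The vector $S$ is independent of $\theta$. Put $\ell(\theta)=\gamma\sum_i(1-S_i)\theta_iu_i$, so that $T^+=\ell(\theta)+\zeta$. Define

$$
F(x)=\log\int\exp\Big\{x^\top\ell(\theta'-\theta)-\tfrac12|\ell(\theta'-\theta)|^2\Big\}\,\pi(d\theta').
$$

For each $(\theta,S)$, this function is convex and $2M\sqrt n$-Lipschitz.

Compare the true posterior given $(T^+,S)$ with the posterior that treats $\zeta$ as standard normal. The latter has density $e^{-F(\zeta)}$ with respect to $\pi$ at the true $\theta$. Nonnegativity of the Kullback–Leibler divergence, followed by Jensen's inequality in the $E_i$, gives

$$
\mathcal I(\tau;W)\ge-\mathbb EF(\zeta)\ge-\mathbb EF\Big(T-\sum_iE_iz_i\Big).
$$

By Step 3, the last argument can be coupled with a standard normal vector $N$, independent of $(\theta,B)$, so that the two differ with probability at most $\varepsilon_0$. Both have second moment at most $Cn$, by (5) and (8). The Cauchy–Schwarz inequality yields

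$$
\mathcal I(\tau;W)\ge-\mathbb EF(N)-Cn\sqrt{\varepsilon_0}=\mathcal I\big(\theta;\ell(\theta)+N\mid S\big)-Cn\sqrt{\varepsilon_0}.\tag{9}
$$

**Step 7 (Information).** For an $n\times n$ matrix $H\succeq0$, let $\mathcal J(H)$ be the mutual information between $\theta$ and an observation from $N(H^{1/2}\theta,I)$. Thus $\mathcal J(I)=\mathcal I_G$. By sufficiency, independent observations with matrices $H$ and $H'$ are equivalent to one with matrix $H+H'$. Hence $\mathcal J$ is monotone and subadditive. Also $\mathcal J(H)\le\frac12\mathbb E\,\theta^\top H\theta$, and $t\mapsto\mathcal J(tI)$ is concave [23].

Let $P=(u_i^\top u_j)_{i,j}$, which is an orthogonal projection with $(I-P)\theta=r$. Regard $S$ as a diagonal matrix. The channel in (9) has $H=\gamma^2(I-S)P(I-S)$. On $\mathcal E_2$, we have $\|PS\|^2=\|PSP\|\le2\delta$. Therefore

$$
|P(I-S)x|\ge(1-2\delta)|Px|-\sqrt{2\delta}\,|(I-P)x| .
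$$

Using $(y+w)^2\le y^2/(1-\delta)+w^2/\delta$, we get

$$
|P(I-S)x|^2\ge(1-\delta)(1-2\delta)^2|Px|^2-2|(I-P)x|^2 .
$$

Thus $H+3(I-P)\succeq(1-9\delta)I$ on $\mathcal E_2$, and

$$
(1-9\delta)\mathcal I_G\le\mathcal J\big((1-9\delta)I\big)\le\mathcal J(H)+\tfrac32\mathbb E|r|^2 .
$$

Average over $S$, use $\mathcal I_G\le M^2n/2$ on $\mathcal E_2^c$, and substitute into (9). This proves (d). ∎

**Proof of Corollary 3.** By (a), the joint law of $(\tau,W)$ under $\Pi$ is within $\bar\Delta$ of $\pi(d\tau)L_\tau(dw)$. Under the latter law, $q$ is the exact posterior. This proves the coverage claim. Replacing the $W$-marginal of the latter law by the true marginal costs at most another $\bar\Delta$. For two joint laws with the same $W$-marginal, their distance equals the expected distance between their conditional laws. ∎

### A.4 Proof of Theorem 4

**Step 1 (Upper bounds).** Apply Theorem 2 with stratum indicators and $v_i=v$. Then $M=v^{-1/2}$, $h=1/m$, and $r$, $b$ and $\alpha$ all vanish. Moreover, $\beta_j=\sqrt{m/v}\,\tau_j$. If $\kappa=0$, then $(\log n)/m\to0$. Choosing $\delta=((\log n)/m)^{1/4}$ gives $\delta\to0$ and $\delta^3m/\log n\to\infty$, which proves (a). Rounding to $\pm1$ and taking stratum means shows that $\mathcal R(0)\le1$.

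**Step 2 (A submodel).** For $|t|\le w\le1$, let $F_{t,w}$ put mass $(w\pm t)/2$ at $\pm1$ and mass $1-w$ at zero. Draw $\hat Y\sim F_{t,w}$ independently of $A$, and set $Y=(2A-1)\hat Y/2$. This law has effect $t$ and belongs to the model if $w\le v$. The treatments are then independent randomization, so any summary is a randomized function of the pseudo-outcomes.

Give $t$ the cosine-squared density on $[-m^{-1/4},m^{-1/4}]$, whose Fisher information is at most $10\sqrt m$. One observation from $F_{t,w}$ has Fisher information $w/(w^2-t^2)$. The van Trees inequality [24] bounds the Bayes risk below by the reciprocal of the sum of the prior information and the mean sample information. Hence, for fixed $w$ and any estimator based on $m$ observations,

$$
m\,\mathbb E_w(\hat t-t)^2\ge w-o(1),\tag{10}
$$

uniformly over estimators. Draw the stratum effects $\tau_j$ independently from this prior.

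**Step 3 (Zero error).** Use the same $w$ in every stratum. For fixed $\tau$, the probability of any event for $W$ is a polynomial in $w$. If $\epsilon=0$, this polynomial is constant on $[v/2,v]$, and hence everywhere. So $L_\tau$ is also the law of $W$ at $w=1$. Applying (10) in each stratum gives $\liminf\mathcal R(0)\ge1$, which proves (c).

**Step 4 (Extrapolation).** Let $\kappa>0$. Fix $v'\in(v,1]$ with $\mathrm{arccosh}(4v'/v-3)<\kappa/2$. Let $w_0,\dots,w_m$ be the extremal points of the degree-$m$ Chebyshev polynomial, rescaled to $[v/2,v]$. Let $\lambda_k$ be the value at $v'$ of the $k$th Lagrange basis polynomial. Then

$$
\sum_k\lambda_kf(w_k)=f(v')
$$

for every polynomial $f$ of degree at most $m$. The signs of the $\lambda_k$ alternate in the same way as the Chebyshev polynomial at the nodes. Therefore

$$
\Lambda:=\sum_k|\lambda_k|=\cosh\big(m\,\mathrm{arccosh}(4v'/v-3)\big),\qquad m^2\Lambda^2/p\to0.\tag{11}
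$$

Independently for each stratum, draw an index $k_j$ with probabilities $|\lambda_k|/\Lambda$. Generate the stratum's pseudo-outcome vector $\hat Y^{(j)}$ from $F_{\tau_j,w_{k_j}}^{\otimes m}$. Put $g_j=\Lambda\,\mathrm{sign}(\lambda_{k_j})$. The probability of each value of $\hat Y^{(j)}$ is a polynomial in $w$ of degree at most $m$. Thus, for every bounded function $f$,

$$
\mathbb E\big[g_jf(\tau_j,\hat Y^{(j)})\big]=\mathbb E_{v'}f(\tau_j,\hat Y^{(j)}).\tag{12}
$$

In particular, $\mathbb Eg_j=1$.

**Step 5 (The weighted loss is large).** Take any summary and estimator. Clip the estimator to $[-1,1]^p$, and put $\ell_j=m(\hat\tau_j-\tau_j)^2\le4m$. Define

$$
U_j=\min_{|t|\le1}\mathbb E\big[g_j\,m(t-\tau_j)^2\mid\hat Y^{(j)}\big].
$$

These variables are i.i.d. and bounded by $4m\Lambda$ in absolute value. Applying (12) and (10) to the minimizer gives $\mathbb EU_j\ge v'-o(1)$.

Given all pseudo-outcomes and $W$, the pairs $(\tau_j,k_j)$ are independent, and the law of the $j$th pair depends only on $\hat Y^{(j)}$. The variables $g_j\ell_j$ are therefore conditionally independent, with conditional means at least $U_j$. Two applications of Chebyshev's inequality, together with (11), give

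$$
\frac1p\sum_jg_j\ell_j\ge v'-o_P(1).\tag{13}
$$

**Step 6 (Removing the weights).** Suppose that $W$ has an $\epsilon_n$-nuisance-free likelihood. Consider the alternative joint law in which $W\sim L_\tau$ is drawn independently of $(k_j)$ given $\tau$. The two laws of $(\tau,(k_j),W)$ are within $\epsilon_n\to0$, so (13) also holds under the alternative law.

Under that law, the $g_j$ are independent of the $\ell_j$. Hence $p^{-1}\sum_j(g_j-1)\ell_j$ has mean zero and variance at most $16m^2\Lambda^2/p\to0$. It follows that

$$
\frac1p\sum_j\ell_j\ge v'-o_P(1).
$$

The losses are nonnegative, so the Bayes risk under $L_\tau$, and hence the maximal risk, is at least $v'-o(1)$. Taking the supremum over the permitted $v'$ proves (b). ∎

## Appendix B: Limitations

**Variance bounds.** The bounds $v_i$ are inputs. Some such input is unavoidable, since a single family $L_\tau$ must also describe the noisiest law in the model. The bounds may be estimated on a training sample, in which case Theorem 2 applies conditionally on that sample. Corollary 3 then requires $\pi$ to express beliefs about the effect given the estimated bounds.

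**Scope.** We assume causal identification and bounded pseudo-outcomes. Sample splitting and sequential nuisance fitting are covered, but cross-fitting is not. Efficiency for effects outside the feature span is subject to the approximation term in Theorem 2(d). Theorem 4 does not determine the exact risk at intermediate values of $\kappa$.

**Implementation.** The posterior conditions on a randomized summary rather than on the full data. Producing the summary requires only scalar draws and one Gaussian vector. The likelihood, however, is a mixture over $n$ latent multipliers, and we have not studied posterior computation. The constants are not optimized, and we make no empirical claims.
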